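# On the Convergence Time of Graph Matching: Gradient Assignment Can Take Θ(n!) Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient assignment matches two $n$-node graphs by repeatedly linearizing a quadratic score and solving the resulting assignment problem. Tian et al. proved that, for a symmetric affinity matrix without ties, it ends in a cycle of length at most two. Their argument bounds the number of steps only by $n!$. We show that this bound is sharp up to a constant factor. For all large $n$ there is a symmetric, nonnegative, tie-free affinity matrix with $O(n\log n)$-bit entries on which the iteration, from the flat start, visits a constant fraction of all matchings. For positive definite affinities, and for affinities given by two high-dimensional point sets, we obtain $(n!)^{1-o(1)}$ steps. Without an iteration cap, both bounds carry over to Constrained Gradient Assignment. They also carry over to graduated assignment and its constrained version when the temperature is low enough from the first step. The second bound holds for IPFP as well.

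## 1 Introduction and Problem Formulation

Matching two graphs with $n$ nodes each is commonly posed as

$$\max_{\mathbf x}\ \mathbf x^T\mathbf M\mathbf x,\tag{1}$$

where $\mathbf x$ ranges over vectorized $n\times n$ permutation matrices and $\mathbf M$ is a symmetric affinity matrix. Tian et al. [1] study the *Gradient Assignment* (GA) chain

$$\mathbf p_1=H_d(\mathbf M\mathbf x_0),\qquad \mathbf p_{k+1}=H_d(\mathbf M\mathbf p_k).\tag{2}$$

Here $H_d$ solves a linear assignment problem exactly, and $\mathbf x_0$ is the flat start, a constant positive vector. They prove that, without ties, the chain ends in a fixed point or a two-cycle. Their algorithm CGA adds $\lambda\mathbf I$ to $\mathbf M$ whenever it meets a two-cycle, and LCGA calls CGA repeatedly. They also transfer the analysis to graduated assignment (GAGM) [2] and to its constrained version SCGA.

These results depend on the chain (2) eventually repeating, which holds because there are only $n!$ permutations. One might expect a much better bound. The chain is governed by only $n^4$ numbers, each step optimizes over all matchings, and symmetry forces the score $\mathbf p_{k+1}^T\mathbf M\mathbf p_k$ to increase. We show that the counting bound is nevertheless of the right order.

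We call the nodes of the two graphs *rows* and *columns*, and a pair of them a *cell*. The column assigned to row $i$ by $\mathbf x$ is $x(i)$. A *successor* of $\mathbf x$ is any permutation $\mathbf y$ that maximizes $\mathbf y^T\mathbf M\mathbf x$.

## 2 Algorithms and Lower Bounds

Our examples satisfy the hypothesis of [1].

**Assumption 1.** *For all permutations $\mathbf x,\mathbf y,\mathbf y'$ with $\mathbf y\ne\mathbf y'$, we have $(\mathbf y-\mathbf y')^T\mathbf M\mathbf x\neq0$.*

Call $\mathbf M$ *admissible* if it is symmetric and nonnegative, satisfies Assumption 1, and determines $\mathbf p_1$ uniquely. Let $\tau(\mathbf M)$ be the number of distinct permutations in (2). The first $\tau(\mathbf M)$ terms of the chain are then distinct.

**Theorem 1.** *For all sufficiently large $n$ there is an admissible $\mathbf M$, with integer entries of $O(n\log n)$ bits, such that*

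$$\tau(\mathbf M)\ \ge\ 10^{-65}\,n!.$$

*Hence the maximum of $\tau$ over admissible matrices is $\Theta(n!)$.*

The proof makes (2) carry out a backtracking search through permutations. The search needs 33 columns for bookkeeping, so on its own it yields only about $(n-33)!$ steps. Two devices recover the lost factor $n^{33}$. One bookkeeping column sweeps through almost all rows at every leaf of the search. The other 32 are not fixed in advance: they are the digits of an outer counter, and they serve as ordinary data for other settings of that counter.

The proof that CGA converges [1, Theorem 2] rests on making $\mathbf M$ positive definite. Our second result shows that long chains persist in that case, and for affinities of geometric origin.

**Theorem 2.** *For all sufficiently large $n$ there are two sets of $n$ points in $\mathbb R^{n}$, with squared distance matrices $D$ and $D'$, such that $\mathbf M_{ia;jb}=D_{ij}D'_{ab}$ is admissible and*

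$$\tau(\mathbf M)\ \ge\ n!\,2^{-O(n\log\log n)}.$$

*There is also a positive definite admissible matrix with the same chain.*

**Corollary 1.** *On the matrices of Theorems 1 and 2, CGA and LCGA without an iteration cap perform at least $\tau(\mathbf M)$ iterations, for every step size $\lambda$. On the matrices of Theorem 2, so does IPFP [3] from the flat doubly stochastic start.*

*Proof:* CGA follows (2) until an iterate equals one of the previous two, and LCGA begins with a call of CGA. IPFP moves from $\mathbf x$ to $\mathbf b=H_d(\mathbf M\mathbf x)$ whenever $(\mathbf b-\mathbf x)^T\mathbf M(\mathbf b-\mathbf x)\ge0$. For Theorem 2 this always holds, by Lemma 5 below. □

For the continuous algorithms, SoftMax at temperature $T$ maps $\mathbf v$ to the doubly stochastic $\mathbf s$ that maximizes $\mathbf v^T\mathbf s-T\sum_e s_e\ln s_e$. Let $\alpha$ be the largest entry of $\mathbf M$. Let $\Delta>0$ be the smallest margin between the best and second best permutation in any step of (2).

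**Corollary 2.** *On the matrices of Theorems 1 and 2, suppose that every temperature is at most $\Delta^2/(8\alpha n^3\ln n)$. Then the $k$-th iterate of GAGM, with exact SoftMax, is within $1/4$ of $\mathbf p_k$ in every coordinate. SCGA with tolerance at most $1/2$ and no iteration cap performs at least $\tau(\mathbf M)$ iterations.*

*Proof:* We use the estimate of Kosowsky and Yuille [4], as in [1]. Suppose that $\mathbf p_k$ beats every other permutation by $\Delta/2$ for the current input $\mathbf v$. Write the output $\mathbf s_k$ as a convex combination of permutations, with weight $1-\eta$ on $\mathbf p_k$. The entropy lies in $[0,n\ln n]$, so

$$\eta\Delta/2\le\mathbf v^T(\mathbf p_k-\mathbf s_k)\le Tn\ln n.$$

Thus $\eta\le\Delta/(4\alpha n^2)\le1/4$. For the next input $\mathbf M\mathbf s_k$, the margin of $\mathbf p_{k+1}$ is at least $(1-\eta)\Delta-\eta\alpha n^2\ge\Delta/2$, and induction applies. Iterates near different permutations differ by at least $1/2$ in some coordinate, as do such an iterate and the flat start. So neither test of SCGA fires before the chain repeats. □

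Multiplying $\mathbf M$ by a constant multiplies the temperature threshold by the same constant. Any given cooling schedule is therefore covered after rescaling $\mathbf M$.

## 3 Related Work

Convergence of softassign under a definiteness condition is due to Rangarajan, Yuille and Mjolsness [5]. The iteration (2) is also the alternating algorithm for the bilinear assignment problem, whose solution quality and empirical speed are studied in [6]. We know of no published factorial lower bound for any of these iterations.

The closest precedents concern symmetric threshold networks, whose parallel dynamics also have period at most two [7]. Goles and Martínez [8] constructed transients of length $2^{k/3}$ on $k$ units. Storing each unit in a $2\times2$ block of a permutation can give only $2^{O(n)}$ steps. Orponen [9] used a counter to make symmetric networks simulate general computations, and we borrow the idea of letting the increments of a counter pay for a computation. Orbits through the whole state space are known for *asymmetric* networks [10], where no score has to increase.

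Pak [11] proved that the Birkhoff polytope has a monotone edge path of length $\Omega(n!)$ for a linear objective. There each step is chosen freely among the improving edges, and the greatest-improvement rule takes only polynomially many steps [12]. In Theorem 1 every step is forced and is a global maximization. Geometric weights that turn a sum into a lexicographic comparison are standard in this literature. The convexity of products of distance matrices on the Birkhoff polytope is also known; see Maron and Lipman [13].

## 4 Discussion

**Size of the Entries:** For an admissible integer matrix, $\mathbf p_{k+1}^T\mathbf M\mathbf p_k$ rises by at least one per step until the chain repeats. Hence $\tau(\mathbf M)\le\alpha n^2+2$, and the $O(n\log n)$ bits of Theorem 1 are necessary up to a constant factor.

**The Exponential Affinity:** The synthetic experiments of [1] use $\exp(-|d^L_{ij}-d^R_{ab}|/\sigma)$. Take $d^L_{ij}=C-\sigma\ln D_{ij}$ and $d^R_{ab}=C'+\sigma\ln D'_{ab}$, with constants that make every $d^L$ exceed every $d^R$ and every $d^R$ positive. Set the entries with $i=j$ or $a=b$ to zero. The result is a positive multiple of the matrix in Theorem 2, so that bound holds for this affinity too.

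**Limitations:** These are asymptotic worst-case results, and we report no experiments. The constant in Theorem 1 has not been optimized. Corollary 2 does not cover annealing that starts at a high temperature relative to $\mathbf M$. We do not know whether $\Theta(n!)$ is attained by positive definite matrices.

**Conclusion:** Under Assumption 1 alone, the bound on the length of the gradient assignment chain implicit in [1] can be improved by at most a constant factor. Under positive definiteness it can be improved by at most a factor $2^{O(n\log\log n)}$.

## Appendix A: Proof Details of Theorem 1

Let $n$ be large and put $m=n-36$. The columns are a *marker* $*$ and the *values* $1,\dots,n-1$. We first build a machine in which one row may carry a colour. We then realize the machine by ordinary permutations. Ties are removed at the end, so the lemmas hold for every choice of successor.

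**The Machine:** Fix a set $V$ of $m+3$ values with $1\in V$. The machine has *stack rows* $1,\dots,m$, *gate rows* $g_1,g_2,g_3$, and a *register* $R$. A *state* is a bijection from these rows to $V\cup\{*\}$, together with a colour when $R$ holds a value. The row holding $*$ is the *head*. The state is *idle* if the head is $R$.

The eight colours carry the following data. The three for which $o$ is defined are the *transfer* colours.

| $\kappa$ | pop | old | next | new | down | up | sweep | gate |
|---|---|---|---|---|---|---|---|---|
| $h(\kappa,d)$ | $-1$ | $20d+3$ | $2-d/n$ | $20d-10$ | $4-d/n$ | $0$ | $0$ | $0$ |
| $o(\kappa)$ | $1$ | | | | $-8$ | | $0$ | |

Number the edges of the walk

$$m,\ g_1,\ g_1,\ g_2,\ 1,\ 2,\ \dots,\ m,\ g_3,\ g_3\tag{3}$$

consecutively, starting from 1. Two states are *compatible* if the following conditions hold.

- **(C1)** Their heads form an edge of (3), a loop at a stack row, or one of the pairs $\{1,R\}$ and $\{R,R\}$.
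- **(C2)** The head of each state accepts the colour of the other, if it has one. A stack row accepts every colour except gate, and $R$ accepts only up. Row $g_1$ accepts the list (down, gate, sweep), row $g_2$ accepts (gate, sweep), and row $g_3$ accepts (pop, sweep, gate, up).
- **(C3)** If both registers hold values, they form one of these unordered pairs:
  - pop–old, next–new or new–down, with equal values;
  - $(\text{old},c)$–$(\text{next},d)$ with $c<d$;
  - old–up, up–pop, down–down, down–gate, gate–sweep, sweep–sweep or gate–up, with any values.

We define scores $\ell_{-1},\dots,\ell_{m+1}$ for a pair of states $x,y$. Let $\ell_{-1}$ be minus the number of violated conditions, counting the two directions of (C2) separately. Let $\ell_0$ be the number of idle states among $x$ and $y$.

For a stack row $j$, put $S=50n$ and

$$\ell_j=\rho(x(j),y(j))+\phi_j(x,y)+\phi_j(y,x).$$

The function $\rho$ is symmetric, with

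$$\rho(c,c)=20c,\qquad\rho(c,d)=-3S\ \ (c\ne d),\qquad\rho(c,*)=-S,\qquad\rho(*,*)=0$$

for values $c,d$. If the register of $y$ holds $(\kappa,d)$, then

$$\phi_j(x,y)=\begin{cases}h(\kappa,d)&\text{if }x(j)=*,\\ S+20d+o(\kappa)&\text{if }x(j)=d\text{ and }\kappa\text{ is a transfer colour}.\end{cases}$$

In all other cases $\phi_j(x,y)=0$.

Finally, $\ell_{m+1}$ is ten times the number of the edge of (3) formed by the two heads, or zero if they form none. For each head that is a gate row, we add the *rank* of the other state's colour in its list. Ranks start at 0, and an unlisted or absent colour has rank 0.

Set

$$K(x,y)=\sum_{j=-1}^{m+1}n^{4(m+1-j)+1}\,\ell_j(x,y).$$

This function is symmetric, and a successor of $x$ in the machine is a state $y$ that maximizes it. Each $\ell_j$ is a multiple of $1/n$ with $|\ell_j|\le150n$. A successor therefore maximizes $(\ell_{-1},\dots,\ell_{m+1})$ lexicographically.

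The *contents* of a state are the values $X_j=x(j)$ of the stack rows. If the head is a stack row $i$, we take $X_i$ to be the value in the register.

**Lemma 1.** *Start from a state with head $1$ and register $(\text{down},1)$. Every sequence of successors reaches an idle state. Before that, for every sequence $X_1,\dots,X_m$ of distinct elements of $V$ and every stack row $i$, it passes through a state with these contents, head $i$ and colour sweep.*

*Proof:* Let $x$ have register $(\kappa,c)$. In each case below a compatible $y$ exists, so only compatible states matter. A compatible $y$ can be idle only if $x$ has head 1 and colour up. In that case $\ell_0$ forces $y$ to be idle. In all other cases, write $(\kappa',d)$ for the register of $y$.

Consider a stack row $j$ other than the head of $x$. We say that it is *popped* if $y(j)=*$, $d=X_j$, and $\kappa'$ is a transfer colour. Then

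$$\ell_j-20X_j\ \begin{cases}=0&\text{if }y(j)=X_j,\\ =o(\kappa')+h(\kappa,c)&\text{if }j\text{ is popped},\\ <0&\text{otherwise}.\end{cases}\tag{4}$$

Indeed, taking $*$ without being popped gives $\ell_j\le-S+20n+3$. Taking another value gives $\ell_j\le-3S+2(S+20n+1)$.

Suppose that the head of $x$ is a stack row $i$. We say that $c$ is *pushed* if $y(i)=c$ and $\kappa$ is a transfer colour. Then

$$\ell_i\ \begin{cases}=h(\kappa,c)+h(\kappa',d)&\text{if }y(i)=*,\\ =20c+o(\kappa)+h(\kappa',d)&\text{if }c\text{ is pushed},\\ <0&\text{otherwise}.\end{cases}\tag{5}$$

Among the rows before $i$, only row $i-1$ can receive the marker. By (C3), it can be popped only through up–pop, down–down or sweep–sweep. In (4) these give $1$, $-4-c/n$ and $0$, respectively.

*Colour up.* If $i\ge2$, the rows before $i-1$ keep their values and row $i-1$ is popped. The successor has head $i-1$ and register $(\text{pop},X_{i-1})$.

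*Colours pop, old, next, new and down.* All rows before $i$ keep their values, so $d$ lies in $V_i=V\setminus\{X_1,\dots,X_{i-1}\}$. The table lists the options in the first two lines of (5), with their scores $\ell_i$. The head stays at $i$ unless a push is indicated.

| $\kappa$ | Best option | Other options |
|---|---|---|
| pop | $(\text{old},c)$: $20c+2$ | up: $-1$; push with up: $20c+1$ |
| old | $(\text{next},d)$, $d>c$: $20c+5-d/n$ | up: $20c+3$; $(\text{pop},c)$: $20c+2$ |
| next | $(\text{new},c)$: $20c-8-c/n$ | $(\text{old},d)$, $d<c$: $20d+5-c/n$ |
| new | $(\text{down},c)$: $20c-6-c/n$ | $(\text{next},c)$: $20c-8-c/n$ |
| down | push with $(\text{down},d)$: $20c-4-d/n$ | $(\text{new},c)$: $20c-6-c/n$; down: below $8$ |

From old, the register takes the least $d\in V_i$ above $c$. If there is none, the colour becomes up. From down, the value $c$ is pushed and the register takes the least element of $V_i\setminus\{c\}$. By (C1) and (C2), the head then moves to $i+1$ if $i<m$, and to $g_1$ if $i=m$.

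*Colour sweep.* Compatibility forces $\kappa'=\text{sweep}$. By (4) and (5), $\ell_j\le20X_j$ for every stack row $j$. Equality holds throughout exactly when $c$ is pushed and every other stack row keeps its value or is popped. The contents are thus preserved, and $\ell_{m+1}$ selects the edge with the highest number. The head moves to $i+1$ if $i<m$, and to $g_3$ if $i=m$.

*Head at a gate row.* Six cases arise.

| Head and colour of $x$ | Compatible heads | Compatible colours | Successor |
|---|---|---|---|
| $g_1$, down | $m,g_1$ | down, gate | $g_1$, gate |
| $g_1$, gate | $g_1,g_2$ | down, sweep | $g_2$, sweep |
| $g_2$, sweep | $g_1,1$ | gate, sweep | $1$, sweep |
| $g_3$, sweep | $m,g_3$ | sweep, gate | $g_3$, gate |
| $g_3$, gate | $g_3$ | sweep, up | $g_3$, up |
| $g_3$, up | $m,g_3$ | pop, gate | $m$, pop |

By (4), popping a stack row loses in the first case, is neutral in the third and fourth, and gains in the last. All remaining choices are decided by $\ell_{m+1}$, first by edge number and then by rank. The contents are preserved in every case.

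So from head $m$ and register $(\text{down},c)$, the machine sweeps through all stack rows. It then returns to head $m$ with register $(\text{pop},c)$ and the same contents. Downward induction on $i$ now shows the following. From head $i$ and register $(\text{down},\min V_i)$, the machine performs a sweep for every extension of $X_1,\dots,X_{i-1}$. It then reaches head $i$ with colour up and the same prefix. The case $i=1$ proves the lemma. □

**Removing the Colours:** Replace the register by *digit rows* $r_1,\dots,r_{32}$ and one more row $z$. There are now $n$ rows. Split the values into those at most $n/2$ and the rest. Give each digit row a colour and one of these two halves, using each combination twice. Let $r_1$ have the colour down and the lower half.

A cell $(r_k,d)$ with $d$ in the half of $r_k$ is a *data cell*. It stands for the register holding $d$ with the colour of $r_k$. The cell $(z,*)$ stands for the register holding $*$.

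The function $K$ is a sum of terms that each depend on at most one cell of $x$ and one cell of $y$, and these terms do not depend on $V$. A term that involves only one state becomes bilinear when multiplied by the sum of the entries of row 1 in the other. Thus $K$ defines a symmetric integer matrix $\mathbf K$, in which the remaining cells of the digit rows and of $z$ have zero entries. Choose an integer $L=n^{O(n)}$ larger than the difference of any two numbers $\mathbf y^T\mathbf K\mathbf x$.

Let $q=\lfloor n/100\rfloor$. Give each $r_k$ a *track* of $3q$ values in the half opposite to its own. The tracks can be chosen disjoint and avoiding the value 1. Write $[u]_k$ for the column at position $u\in\{1,\dots,3q\}$ of track $k$. Positions congruent to $1$, $2$ and $0$ modulo 3 are called *reset*, *rest* and *carry* positions, respectively.

Put $E_k=1000Ln^{2(32-k)}$ and $\Omega=n^2E_1$. We define a symmetric matrix $\mathbf Q$ by the following rules. *Coupling* two cells with weight $w$ adds $w$ to the corresponding entry and its transpose, once if the cells coincide. A *bias* $w$ on a cell $e$ adds $w(x_e+y_e)$ to $\mathbf y^T\mathbf Q\mathbf x$.

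- **(Q1)** Within row $r_k$, couple $[u]_k$ to $[u+1]_k$ with weight $E_ku$. If $u$ is a rest position or $u=3q$, couple $[u]_k$ to itself with weight $E_ku+100L$. If $u$ is a rest position, couple $[u]_k$ to every data cell of $r_k$ with weight $E_ku+99L$.
- **(Q2)** Couple $(z,[u]_k)$ with weight $-\Omega$ to $(r_k,[u']_k)$ for $u'\ne u$, and to $(z,[u']_k)$ for all $u'$. Give bias $-\Omega$ to $(z,d)$ for each value $d$ that is not a rest position of a track. Give $(z,*)$ bias $-L$, and couple it to itself with weight $3L$.
- **(Q3)** Couple each cell of $r_k$ at a carry position of its track to $(r_{k+1},[3q]_{k+1})$ with weight $200L$. For $k=32$, use $(z,*)$ as the second cell.
- **(Q4)** Couple each cell of $r_k$ at a reset position of its track to $(r_{k+1},[1]_{k+1})$ with weight $nE_{k+1}$. For $k=32$, couple it instead to $(1,*)$ and to $(r_1,1)$, each with weight $10L$.

Successors are now taken under $\mathbf K+\mathbf Q$. The *gain* of a cell is its entry in $\mathbf Q\mathbf x$, ignoring the constant contributed by the biases of the cells of $\mathbf x$. All gains are multiples of $L$. So every successor maximizes the total gain, and $\mathbf K$ only decides among the maximizers.

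A permutation is *idle with digits* $u_1,\dots,u_{32}$ if $z$ holds $*$ and each $r_j$ holds $[u_j]_j$. It is *running with digits* $u_1,\dots,u_{32}$ if:

- all $u_j$ are rest positions;
- one row $r_k$ occupies a data cell, and $z$ holds $[u_k]_k$;
- every other $r_j$ holds $[u_j]_j$.

Either kind of permutation encodes a machine state on the set $V$ of the $m+3$ values other than the columns $[u_j]_j$.

**Lemma 2.** *Every successor of a running permutation is running or idle, has the same digits, and encodes a successor in the machine.*

*Proof:* Let $r_k$ be the row on a data cell. Stack and gate rows gain nothing. Rules (Q3) and (Q4) contribute only at most $20L$, on the reset positions of $r_{32}$. By (Q1) and (Q2), the gains of the other rows are as follows.

- Row $r_k$ prefers $[u_k]_k$ to every other cell by more than $L$.
- Each other $r_j$ prefers to stay. Its data cells are worse by exactly $L$, and its remaining cells by at least $100L$.
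- Row $z$ gains $0$ on the columns $[u_j]_j$ with $j\ne k$, gains $-L$ on $*$, and gains at most $-\Omega$ elsewhere.

Compared with the sum of the row maxima, every permutation therefore loses at least $L$. The loss is exactly $L$ in two situations. In both, $r_k$ returns to $[u_k]_k$. In the first, $z$ takes $*$ and the other digit rows stay. In the second, $z$ takes some $[u_j]_j$ with $j\ne k$, row $r_j$ moves to a data cell, and the others stay.

These permutations encode all machine states on $V$, because each combination of colour and half has a row other than $r_k$. On them, $\mathbf y^T\mathbf K\mathbf x$ equals the machine score. □

**Lemma 3.** *Let $\mathbf x$ be idle. If all its digits are rest positions, every successor is idle with $u_{32}$ increased by one. Suppose instead that $u_k$ is the first digit that is not a rest position, and that all later digits equal $3q$. Then in every successor:*

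- *(a) if $u_k=3q$ and $k>1$, then $u_{k-1}$ increases by one;*
- *(b) if $u_k$ is a carry position below $3q$, then $u_k$ increases by one;*
- *(c) if $u_k$ is a reset position and $k<32$, then $u_k$ increases by one and $u_{k+1}$ becomes $1$;*
- *(d) if $u_k$ is a reset position and $k=32$, then $u_{32}$ increases by one, and the successor is running with head $1$ and register $(\text{down},1)$.*

*All other digits are unchanged, and the successor is idle in (a)–(c).*

*Proof:* Under (Q1) alone, a row $r_j$ at a rest position prefers to stay. Its data cells are worse by $L$, the next position by $100L$, and all other cells by at least $E_j$. At $3q$ it prefers to stay, and at any other position it prefers to advance. Both of these preferences hold by at least $E_j$.

Rules (Q3) and (Q4) add the following gains on track $j$:

1. $200L$ on the carry positions, if $u_{j+1}=3q$ or $j=32$;
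2. $nE_j$ on position 1, if $u_{j-1}$ is a reset position;
3. $200L$ on position $3q$, if $u_{j-1}$ is a carry position, in which case $u_j=3q$ already;
4. $E_j/n$ on the reset positions, if $u_{j+1}=1$.

The first makes a resting digit advance. The second overrides all other gains. No other preference changes, since $400L+E_j/n<E_j$. Row $z$ gains at least $2L$ on $*$ and at most $0$ elsewhere.

Outside case (d), the stack and gate rows gain nothing. The preferred cells of the digit rows and of $z$ lie in distinct columns, so all of them are chosen. They give the stated moves.

In case (d), the cells $(1,*)$ and $(r_1,1)$ each gain a further $10L$. Now $r_1$ prefers the value 1, and rows $1$ and $z$ compete for the marker. Denying it to row 1 loses $10L$. Denying it to $z$ loses $2L$ if $z$ takes the current column of a resting digit row, and more than $\Omega$ otherwise. Only the column vacated by $r_1$ can be taken without a further loss. So $z$ takes that column, and the other rows take their preferred cells. □

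*Proof of Theorem 1:* Let $\mathbf p$ be a running permutation with all digits equal to 2, head 1 and register $(\text{down},1)$. By Lemmas 1 and 2, the machine runs from $\mathbf p$ until it is idle. By Lemma 3, the digits then advance to the lexicographically next tuple of rest positions, and the machine restarts. This continues through all $q^{32}$ such tuples.

The digits, the contents and the head can be read from a running permutation. Hence every sequence of successors of $\mathbf p$ contains at least

$$q^{32}\cdot m\cdot\frac{(m+3)!}{6}=\Big(\frac{10^{-64}}6+o(1)\Big)\,n!\tag{6}$$

distinct permutations.

It remains to arrange the first step and remove ties. No running or idle permutation uses the cell $(z,1)$. Let $\mathbf e$ be its unit vector, put $\mathbf v=\mathbf p-\mathbf 1\le0$, and define

$$\mathbf M'=\mathbf K+\mathbf Q+\Lambda(\mathbf e\mathbf v^T+\mathbf v\mathbf e^T).$$

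If $\mathbf x$ avoids $(z,1)$, the new term only lowers the score of that cell. So the successors along the run are unchanged. At the start $\mathbf 1$, the new term gives $\mathbf y$ the score

$$\Lambda\big(\mathbf y^T\mathbf p-n-(n^2-n)\,\mathbf y^T\mathbf e\big).$$

This is uniquely maximized by $\mathbf p$. A suitable integer $\Lambda=n^{O(n)}$ therefore makes $\mathbf p$ the unique first iterate.

Finally, number the rows $1,\dots,n$ and the columns $0,\dots,n-1$, and put $w_{ia}=an^i$. The numbers $\mathbf w^T\mathbf y$ are distinct for distinct permutations and lie in $[0,n^{n+1})$. Take

$$\mathbf M=n^{n+3}\mathbf M'+\mathbf w\mathbf 1^T+\mathbf 1\mathbf w^T+\gamma\mathbf 1\mathbf 1^T,$$

where $\gamma=n^{O(n)}$ makes all entries nonnegative. The added terms break every tie and reverse no strict comparison, at permutations and at the flat start alike. Thus $\mathbf M$ is admissible, its entries have $O(n\log n)$ bits, and (6) bounds $\tau(\mathbf M)$ from below. □

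## Appendix B: Proof Details of Theorem 2

In this appendix we write permutations as matrices. We first construct a long chain for

$$X\ \mapsto\ \arg\max_Y\ \langle Y,AXB+U\rangle\tag{7}$$

on $n'=n-7$ nodes. Put $b=\lceil\log n\rceil$, $q=\lfloor n'/(3b+6)\rfloor$ and $m=3qb$.

There are three tracks, indexed modulo 3. Each has positions $1,\dots,3q$, classified as reset, rest and carry as before. A rest position now consists of $b$ columns, and every other position of one column. Leftover columns belong to no track. Write $t(c)$ for the position of column $c$. Rows $1,\dots,m+1$ are *counters*, and counter $i$ belongs to track $i\bmod3$.

Let $\varepsilon=1/(6n^5)$ and $\eta=1/(72n^6)$. On the counters, set

$$A_{ii}=\varepsilon^{2i},\qquad A_{i,i+1}=A_{i+1,i}=\varepsilon^{2i+1}/3,$$

and let all other entries of $A$ be zero. After diagonal rescaling, $A$ is diagonally dominant, so it is positive semidefinite.

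The matrix $B$ is the sum of three symmetric matrices.

- The first has entry $4t(c)t(d)$ when $c$ and $d$ lie on the same track, and zero otherwise.
- The second is diagonal, with $3+\eta$ on rest columns and $1$ on the others.
- The third has entries $0$ and $1/(2n)$. It joins the reset positions of each track to position 1 of the next track, and the carry positions to position $3q$ of the next track.

The third has norm at most $1/2$, so $B$ is positive definite.

Set $U_{id}=\varepsilon^{2i}(L'+5t(d)-2t(d)^2)$ when $d$ lies on the track of counter $i$, and zero otherwise. This matrix has rank at most 3. Take $L'$ so large that every maximizer in (7) keeps all counters on their tracks.

**Lemma 4.** *Start with all counters on their tracks and counter 1 at position 1. However ties are broken, (7) visits at least $(q/e)^m$ distinct permutations.*

*Proof:* Divide the scores of counter $i$ by $\varepsilon^{2i}$. Up to a constant, moving $k$ positions forward scores $k(5-2k)$. This equals $3$ for $k=1$, equals $2$ for $k=2$, equals $0$ for $k=0$, and is negative otherwise. There are three additional terms:

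- keeping the same column adds $3+\eta$ at a rest position and $1$ elsewhere;
- position 1 gains $n^4$ if counter $i-1$ is at a reset position, and position $3q$ gains $n^4$ if it is at a carry position;
- the reset positions gain $2\eta$ if counter $i+1$ is at position 1, and the carry positions gain $2\eta$ if it is at $3q$.

These scores differ by multiples of $\eta$ and span at most $2n^4$. In every maximizer, counter $i$ therefore has a best column of its track among those not given to earlier counters. Otherwise we could exchange it with the holder of a better column. That holder is a zero row or a counter of index at least $i+3$, so the exchange gains at least $\varepsilon^{2i}(\eta-2n^4\varepsilon^6)>0$.

We prove the following by downward induction on $i$. Suppose that counters $1,\dots,i-1$ are at rest positions and counter $i$ is at position 1. Then counter $i$ reaches $3q$, and the earlier counters keep their columns until it has done so. Meanwhile, counters $i,\dots,m$ take every tuple of rest positions that leaves at most $b$ of the first $m$ counters on each position.

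A resting counter whose predecessor is resting or absent stays, with score $3+\eta$, unless the next counter is at $3q$. In that event it advances one position, with score $3+2\eta$. This proves the statement about the earlier counters.

From a carry position below $3q$, counter $i$ advances by one. From a reset position it enters the following rest position if earlier counters have not filled it, and otherwise advances by two. For $i=m+1$, all rest positions are full, so counter $i$ runs directly to $3q$.

For $i\le m$, each time counter $i$ enters a rest position, counter $i+1$ is sent to position 1 in the same step. The induction hypothesis then applies. Once counter $i+1$ reaches $3q$, counter $i$ moves on. This completes the induction.

For $i=1$, the number of tuples is $\big((qb)!/(b!)^q\big)^3\ge(q/e)^m$. □

Since $m=n-O(n/\log n)$ and $\log q=\log n-O(\log\log n)$, this count is at least $n!\,2^{-O(n\log\log n)}$. Adding a sufficiently small positive multiple of the identity to $A$ can only break ties, so we may assume that $A$ is positive definite.

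Write $P\equiv P'$ if $P-P'$ has the form $f\mathbf 1^T+\mathbf 1g^T$. Such matrices rank all permutations identically.

**Lemma 5.** *Let $D,D'$ be the squared distance matrices of two affinely independent sets of $n$ points, and let $J=\mathbf 1\mathbf 1^T$. For large $c$, the matrix $(cJ-D)\otimes(cJ-D')$ is positive definite and has positive entries. It gives the same score differences between permutations as $D\otimes D'$, at every doubly stochastic input. Moreover, the quadratic form of $D\otimes D'$ is nonnegative on differences of doubly stochastic matrices.*

*Proof:* The matrices $-D$ and $-D'$ are positive definite on $\mathbf 1^\perp$. Hence $cJ-D$ and $cJ-D'$ are positive definite for large $c$. For doubly stochastic $X$ we have $(cJ-D)X(cJ-D')\equiv DXD'$. The two quadratic forms also agree on matrices with zero row and column sums. □

*Proof of Theorem 2:* Let $D_0,D_0'$ be the squared distance matrices of point sets with Gram matrices $A,B$. With $a=\operatorname{diag}A$ and $a'=\operatorname{diag}B$, every permutation matrix $X$ satisfies

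$$D_0XD_0'\equiv4AXB+F,\qquad F=a(n'a'-2B\mathbf 1)^T-2(A\mathbf 1)a'^T.$$

Write $4U-F=\sum_{k=1}^5f_kf_k'^T$. Put $f_7=f_6'=0$, and leave $f_6$ and $f_7'$ free.

Add seven *anchor* nodes $k=1,\dots,7$. Extend $D_0$ to $D$ by

$$D_{ki}=k\Lambda+f_k(i),\qquad D_{kl}=(k+l)\Lambda,$$

for old nodes $i$ and anchors $l\ne k$. Extend $D_0'$ to $D'$ in the same way, using $f_k'$. The matrix $D$ comes from the Gram matrix with old block $A$, anchor block $\operatorname{diag}(k\Lambda)$, and mixed entries $(a_i-f_k(i))/2$. This Gram matrix is positive definite for large $\Lambda$, and the same holds for $D'$.

Suppose that $X$ matches each anchor to its counterpart. Let $\nu$ be the vector equal to $k$ on anchor $k$ and zero elsewhere. As $\Lambda\to\infty$,

$$DXD'\equiv\Lambda^2\big((n-4)\nu\nu^T+4\operatorname{diag}(\nu)^2\big)+O(\Lambda).$$

The leading term is maximized exactly by the permutations that fix all anchors. So for large $\Lambda$, every successor fixes them. If $X_0$ is the old block of $X$, the old block of $DXD'$ is equivalent to

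$$D_0X_0D_0'+\sum_kf_kf_k'^T\equiv4(AX_0B+U).$$

The iteration therefore follows (7).

At the flat start, the score matrix is a positive multiple of $(D\mathbf 1)(D'\mathbf 1)^T$. So the first step matches nodes in the order of their row sums. Anchor $k$ has row sum $((n-2)k+28)\Lambda+O(1)$, and the old nodes have row sums $28\Lambda+O(1)$. By choosing $f_6$ and $f_7'$ before $\Lambda$, we can put the old nodes on either side in any strict order. We choose these orders so that the first iterate is a starting permutation for Lemma 4.

It remains to obtain Assumption 1. For $\mathbf y\ne\mathbf y'$, the expression $(\mathbf y-\mathbf y')^T(D\otimes D')\mathbf x$ is a nonzero polynomial in the off-diagonal entries of the symmetric matrices $D$ and $D'$. To see this, relabel the columns so that $\mathbf x$ is the identity. Pick $i$ with $y(i)\ne y'(i)$, and assume by symmetry that $y(i)\ne i$. For $j\notin\{i,y(i),y'(i)\}$, the coefficient of $D_{ij}$ is

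$$D'_{y(i)j}+D'_{y(j)i}-D'_{y'(i)j}-D'_{y'(j)i},$$

and its first term does not cancel.

A small generic perturbation of $D$ and $D'$ thus satisfies Assumption 1. It reverses no strict comparison, and both matrices remain squared distance matrices of affinely independent points. Lemma 4 gives the bound on $\tau$, and Lemma 5 gives the positive definite matrix with the same chain. □
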